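# Regret Minimization for Online Buffering Problems When Only the Bill Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer with a buffer of size $B\ge 1$ has to cover a sequence of demands. It is advised by $N$ experts, each managing a buffer of its own. Geulen, Vöcking and Winkler showed that the optimal regret for $T$ steps is $\Theta(\sqrt{BT\log N})$ when the price functions are revealed. We ask what is possible if the buyer sees only the bill for the amount it has purchased.

The buffer is usually treated as a cost for switching between experts, and bandit problems with switching costs have regret $\tilde\Theta(T^{2/3})$. We show that buffering is easier. For convex costs and at most one unit purchased per step, we achieve regret $O(\sqrt{BT\log N}\,\log^5 T)$. Thus, hiding the prices changes the optimal regret by at most a polylogarithmic factor. Two lower bounds delimit this result: the regret is $\tilde\Omega(T^{2/3})$ without convexity, and also with convex costs for two commodities.

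## 1 Introduction

In an online buffering problem, a decision maker buys a commodity over time and may store it for later use. Step $t$ has a demand $d^t$, a purchase limit $b^t$, and a function $f^t$ giving the cost of each possible purchase. Geulen, Vöcking and Winkler [8] introduced the regret analysis of this problem. Their algorithms compute the cost of every expert and therefore need to know $f^t$.

Often this function is never seen. A hybrid car measures the fuel it burns at the current operating point of its engine, but not the fuel it would have burnt at another one. We study how much this lack of information costs.

### 1.1 Bandit Problem and Switching Costs

An algorithm that changes from one expert to another may hold the wrong amount in its buffer, and it loses up to $B$ for this reason. The Shrinking Dartboard algorithm of [8] therefore makes the Weighted Majority Algorithm [9] switch rarely. With full information, this reduction to switching costs gives the optimal regret.

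With bandit feedback, switching costs do more harm. Following Arora, Dekel and Tewari [1], one can run the algorithm Exp3 [3] on blocks of steps, which gives regret $\tilde O(((B+1)N)^{1/3}T^{2/3})$ for buffering. We know of no better bound in the literature. Dekel, Ding, Koren and Peres [6], who name buffering among the applications of switching costs, proved that the exponent $2/3$ is optimal for bandits with such costs. Any improvement must therefore use more about the buffer.

### 1.2 Extending the Buffering Model towards Bandit Feedback

We choose the unit so that $0\le d^t\le b^t\le 1$. The cost functions satisfy $f^t(0)=0$ and have marginal prices in $[0,1]$, that is,
$$0\le f^t(x')-f^t(x)\le x'-x\qquad\text{for }0\le x\le x'\le b^t .$$
(In [8] only the average price is required to be at most 1, but the analysis there also charges at most 1 for each additional unit.)

All buffers have size $B>0$ and start empty. A purchase $x^t\in[0,b^t]$ is *feasible* if the new level $s^t=s^{t-1}+x^t-d^t$ lies in $[0,B]$. Each of the $N\ge2$ experts makes feasible purchases $x_i^t$, leading to levels $s_i^t$. An oblivious adversary fixes the whole input in advance, including these purchases.

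In step $t$, the algorithm sees $d^t$, $b^t$ and $x_1^t,\dots,x_N^t$. It makes any feasible purchase $x^t$ and observes only the *bill* $f^t(x^t)$. Its regret is
$$E\Big[\sum_{t=1}^T f^t(x^t)\Big]-\min_i\sum_{t=1}^T f^t(x_i^t).$$

### 1.3 Our Contribution

We present the *Random Tiling (RT)* algorithm. If all $f^t$ are convex, its regret is
$$O\big(\sqrt{(B+1)\,T\log N}\,\log^5T\big).$$
Neither smoothness nor strong convexity is needed. For $B\ge1$ and $T\ge B\log N$, the full-information lower bound $\Omega(\sqrt{BT\log N})$ of [8, Theorem 4] applies, as it uses linear costs and purchases of at most one unit. Hence our bound is optimal in $B$, $T$ and $N$ up to the factor $\log^5T$. If up to $b>1$ units may be bought per step, rescaling gives $\tilde O(\sqrt{b(B+b)T\log N})$. We do not claim that the dependence on $b$ is optimal.

The usual way to learn from bills is to add fresh noise to each decision. To see the difficulty with this, suppose that the experts enter a step with different levels, that they all leave it with empty buffers, and that the commodity is free afterwards. Their purchases differ, so the step should be explored. But any unit left over is wasted, so the right purchase is dictated by the previous level. The only free randomness is randomness that was put into the buffer earlier, when the algorithm did not know what it would be needed for.

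RT stores such randomness on all scales at once. It pairs each unit that an expert buys above the average with a unit that the same expert buys below the average, and it imitates both with the same random intensity. Convexity ensures that this perturbation costs less than what is gained by averaging over the experts.

We also show that both convexity and the restriction to one commodity are needed. Without either of them, two experts suffice to force regret $\tilde\Omega(T^{2/3})$, which matches the block strategy of Section 1.1.

### 1.4 Related Work

Sharing one observation among experts with similar advice is the idea of Exp4 [3]. Estimating a slope from one function value is the approach of Flaxman, Kalai and McMahan [7]. For convex bandits without a state, regret $\tilde O(\sqrt T)$ was obtained in one dimension by Bubeck, Dekel, Koren and Peres [4], and by an efficient algorithm in every dimension by Bubeck, Lee and Eldan [5]. From [5] we take the idea of evaluating a candidate by a short move towards it from a random point with a self-similar distribution. These algorithms may draw a new point in every step, which the buffer does not allow.

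For bandit control with adversarial disturbances, Sun and Lu [11] obtain regret $\tilde O(\sqrt T)$, extending work of Suggala et al. [10]. They assume smooth and strongly convex costs, have no capacity constraints, and compete with linear policies. Asgari and Neely [2] determine the optimal regret for a storage model with decay, in which the cost functions are fully revealed.

### 1.5 Applications

Battery management in hybrid cars is a main application in [8]. There, $f^t$ comes from an engine map, which may be inaccurate because of temperature, altitude or wear. In the convex model, RT combines a given set of control policies using only the measured fuel consumption. The same feedback arises for a buyer who is invoiced for an order without being shown the supplier's price schedule.

## 2 The Random Tiling Algorithm

In this section all $f^t$ are convex. We extend them to $\mathbb R$ with slope 0 to the left of 0 and slope 1 to the right of $b^t$. They remain convex, nonnegative, nondecreasing and 1-Lipschitz.

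Time is divided into *epochs* of $\tau\le T$ steps. The last epoch may be shorter, which only shortens the sums below. Let $T\ge2$ and set
$$K=\lceil\log_2T\rceil+1,\quad M=6K,\quad \lambda=\frac1{8M^3},\quad \varepsilon=\frac1{16M},\quad \eta=\frac{\varepsilon\lambda}{8\tau}.$$
Note that $e^{-M}\le T^{-8}$. All constants hidden by $O(\cdot)$ are absolute.

We describe one epoch and number its steps from 1. Expectations are conditional on the earlier epochs. The epoch starts with a distribution $q$ on the experts. Let
$$\bar x^t=\sum_i q_ix_i^t,\qquad \bar s^t=\sum_iq_is_i^t,\qquad y_i^t=x_i^t-\bar x^t .$$

**Counters.** Expert $i$ has two counters, starting at $U_i^0=s_i^0$ and $V_i^0=\bar s^0$. In step $t$, the counter $U_i$ advances by $y_i^t$ if $y_i^t>0$. Otherwise $V_i$ advances by $|y_i^t|$. Thus $U_i^t-V_i^t=s_i^t-\bar s^t$. Let $I_i^t$ be the interval passed by the moving counter, closed on the left and open on the right. The counters pair surplus and deficit in first-in first-out order, much like the accounting in [8].

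**Tiles.** The *scales* are $\rho=1,\frac12,\dots,2^{1-K}$. For each scale $\rho$, each integer $m$ and each sign $\pm$, there is a *tile* covering $[m\rho,(m+3)\rho)$. Every point lies in exactly $M$ tiles.

For each expert $i$ and tile $J$, let $G_{iJ}$ be an independent Gamma variable with shape $q_i$ and scale 1. Its mean and variance are $q_i$. Put $\theta_i(a)=\sum_{J\ni a}G_{iJ}$. The perturbations of the level and of the purchase are
$$z^t=\lambda\sum_i\int_{V_i^t}^{U_i^t}\theta_i(a)\,da,\qquad 
\xi^t=z^t-z^{t-1}=\lambda\sum_{i,J}\operatorname{sgn}(y_i^t)\,|J\cap I_i^t|\,G_{iJ},$$
where the integrals are oriented. Variables are drawn when first needed, and a step involves $O(NT)$ of them.

**Probes.** For $y_i^t\ne0$, let $\rho$ be the smallest scale with $|y_i^t|<2\rho$. The *probe* of $i$ in step $t$ is the tile with scale $\rho$, the sign of $y_i^t$, and $m=\lfloor \min I_i^t/\rho\rfloor$. It contains $I_i^t$.

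Call $i$ *active* in step $t$ if $|y_i^t|\ge2^{1-K}$. Then $\rho\le|y_i^t|<2\rho$. Inactive experts have $|y_i^t|<1/T$. Since the counters never move back, an expert has different probes in all steps in which it is active.

We group the active experts by sign and scale into at most $2K$ *classes*. For a class $A$, let $q_A=\sum_{i\in A}q_i$, and let $G_A$ be the sum of the probe variables of its members. Define
$$\psi_j^t=\frac{y_j^t\,(G_A-q_A)}{\lambda\sum_{i\in A}q_iy_i^t}\quad\text{for }j\in A,\qquad \psi_j^t=0\quad\text{for inactive }j .$$

**Algorithm 1** (Random Tiling, one epoch; initially $q$ is uniform)

1. Set $w^1=q$ and use fresh variables $G_{iJ}$.
2. For $t=1,\dots,\tau$:
   - Compute the intended purchase $X^t=\bar x^t+\langle w^t,y^t\rangle+\xi^t$.
   - Buy the feasible amount $x^t$ closest to $X^t$.
   - Compute the corrected bill $h^t=\max\{0,\;f^t(x^t)-|x^t-X^t|\}$.
   - Set $w_j^{t+1}=w_j^t\exp(-\eta h^t\psi_j^t)$ for all $j$.
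3. Start the next epoch with $q'=w^{\tau+1}/\|w^{\tau+1}\|_1$.

The vectors $\psi^1,\psi^2,\dots$ are independent because they use different probes. For $j\in A$, the number $\psi_j^t$ equals $G_A/q_A-1$ times a factor in $(0,2/\lambda]$. Hence
$$\psi_j^t\ge-\frac2\lambda,\qquad E|\psi_j^t|\le\frac4\lambda,\qquad E\|\psi^t\|_\infty\le\frac{8K}\lambda,\qquad E\sum_jq_j(\psi_j^t)^2\le\frac{8K}{\lambda^2}.\tag{1}$$
The corrected bill satisfies
$$0\le h^t\le1,\qquad 0\le f^t(X^t)-h^t\le2|x^t-X^t|.\tag{2}$$
In particular, $w^t\le e^{\varepsilon/4}q\le(1+\varepsilon)q$ always holds.

We use two standard identities. If $G$ is Gamma with shape $a$, and $Y$ is an independent exponential variable with mean 1, then
$$E[G\varphi(G)]=a\,E\varphi(G+Y),\qquad E\varphi'(Y)=E\varphi(Y)-\varphi(0).\tag{3}$$
The first holds whenever the expectations exist, and the second holds for Lipschitz $\varphi$.

Call a vector $v$ *balanced* if $(1-\varepsilon)q\le v\le(1+\varepsilon)q$. For any $v$, let
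$$\Gamma_j^t(v)=f^t\big(\bar x^t+\langle v,y^t\rangle+\xi^t\big)\,\big(1-\langle v,\psi^t\rangle+\psi_j^t\big)-f^t(x_j^t).$$
This is the true regret of step $t$ against expert $j$ minus the estimated regret, when the weights are $v$ and the intended purchase is made. The first lemma shows that the estimate covers the true regret, including the cost of the perturbation.

**Lemma 1** *For every fixed balanced $v$ and all $j$ and $t$, we have $E\,\Gamma_j^t(v)\le O(1/T)$.*

**Proof.** We drop the index $t$. Let $\delta=\langle v,y\rangle$, $X=\bar x+\delta+\xi$ and $\ell_j=E[f(X)\psi_j]$. Write $\xi=\lambda\sum c_{iJ}G_{iJ}$. For each $i$, the coefficients $c_{iJ}$ lie between 0 and $y_i$, the coefficient of the probe is $y_i$, and their sum is $My_i$. As $\langle q,y\rangle=0$, we have $E\xi=0$.

Let $f'$ be the right derivative of $f$, and define
$$F(u)=Ef(X+u),\qquad g=Ef'(X),\qquad R(u)=F(u)-F(0)-gu .$$
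The function $R$ is convex, nonnegative and 1-Lipschitz, with $R(0)=0$. Put $\kappa_i=ER(\lambda Yy_i)/\lambda\in[0,|y_i|]$ and $S=\sum_iq_i\kappa_i$. Since $E\,\Gamma_j(v)=F(0)-f(x_j)-\langle v,\ell\rangle+\ell_j$, it suffices to prove
$$\langle v,\ell\rangle\ge g\delta+S/2-O(1/T),\tag{4}$$
$$\ell_j\le f(x_j)-F(0)+g\delta+S/2+O(1/T).\tag{5}$$

If $G_i$ is the probe variable of $i$, then (3) gives
$$E[f(X)(G_i-q_i)]=q_i\,E[F(\lambda Yy_i)-F(0)]=\lambda q_i(gy_i+\kappa_i).$$
So for $j$ in a class $A$,
$$\ell_j=gy_j+\pi_j,\qquad\text{where }\ \pi_j=y_j\frac{\sum_{i\in A}q_i\kappa_i}{\sum_{i\in A}q_iy_i}\ge0 .$$
We have $\sum_{j\in A}q_j\pi_j=\sum_{i\in A}q_i\kappa_i$ and $v\ge q/2$. Inactive experts contribute $O(1/T)$ to $\delta$ and to $S$. This proves (4).

For (5), let $\beta=2\lambda M$ and $\gamma=4\beta=1/M^2$. If $i,j\in A$ and $Y\le M$, then $\lambda Yy_i$ lies between 0 and $\beta y_j$. Convexity of $R$ yields
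$$\kappa_i\le\frac{y_i}{y_j}\cdot\frac{R(\beta y_j)}\beta+|y_i|\,E[Y;Y>M].$$
Therefore $\ell_j\le(F(\beta y_j)-F(0))/\beta+O(1/T)$. This also holds for inactive $j$, because then $\ell_j=0$ and $|y_j|<1/T$. Now apply $f$ to the convex combination
$$X+\beta y_j=\beta x_j+\tfrac14(X+\gamma\delta)+\tfrac14(X+\gamma\xi)+(\tfrac12-\beta)X .$$
With $H=Ef(X+\gamma\xi)-F(0)$, we obtain
$$\ell_j\le f(x_j)-F(0)+g\delta+\frac{R(\gamma\delta)}\gamma+\frac H\gamma+O(1/T).$$
It remains to bound each of the two fractions by $S/4+O(1/T)$.

For the first, write $\gamma\delta=\sum_ia_i\lambda y_i$ with $a_i=8M(v_i-(1-\varepsilon)q_i)\in[0,q_i]$. Two applications of Jensen's inequality give
$$R(\gamma\delta)\le\sum_iq_iR(\lambda y_i)\le\lambda S\le\gamma S/4 .$$

For the second, let $\mu=\bar x+\delta$ and $\phi(u)=f(\mu+u)-f(\mu)-f'(\mu)u\in[0,|u|]$. Then $H=E\phi((1+\gamma)\xi)-E\phi(\xi)$. By convexity, the identities (3), and the monotonicity of $f'$,
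$$\begin{aligned}E\phi(\xi)\le E[\xi f'(X)]&=\lambda\sum_{i,J}q_ic_{iJ}\,Ef'(X+\lambda Yc_{iJ})\\&\le\lambda M\sum_iq_iy_i\,Ef'(X+\lambda Yy_i)=\lambda MS .\end{aligned}\tag{6}$$

Let $\xi^*$ arise from $\xi$ by multiplying every probe variable by $1+\gamma M=1+1/M$. For each $i$, the absolute coefficients of $\xi^*$ arise from those of $(1+\gamma)\xi$ by moving mass from the other coordinates to a largest one. So they majorize those of $(1+\gamma)\xi$, which are thus a convex combination of their permutations. The variables of one expert are i.i.d., and Jensen's inequality gives $E\phi((1+\gamma)\xi)\le E\phi(\xi^*)$.

Let $\Sigma$ be the sum of all probe variables. It is Gamma with shape at most 1. Scaling these variables by $1+1/M$ multiplies their joint density by at most $e^{\Sigma/M}$. Given the probe variables, the mean of $|\xi|$ is at most $\lambda(M+\Sigma)$. Hence
$$E\phi(\xi^*)\le e\,E\phi(\xi)+\lambda\int_M^\infty(M+u)e^{u/M-u}\,du\le3E\phi(\xi)+O(\gamma/T).$$
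With (6), this gives $H/\gamma\le2\lambda M^3S+O(1/T)=S/4+O(1/T)$. ■

Lemma 1 does not apply directly to RT. The intended purchase may be infeasible, the weights may be unbalanced, and the weights depend on variables that are still in use. The next three lemmas deal with these points. The first concerns the rule of buying the closest feasible amount.

**Lemma 2** *Let intended purchases $X^t$ lead to actual purchases $x^t$. The following holds for sums over any initial segment of steps.*

*(a) If $\hat X^t$ lead to $\hat x^t$ from the same initial level, then $\sum_t|x^t-\hat x^t|\le2\sum_t|X^t-\hat X^t|$.*

*(b) For all $\tilde x^t\in[0,b^t]$ and $\tilde s^t\in[0,B]$,*
$$\sum_t|x^t-X^t|\le B+\sum_t|X^t-\tilde x^t|+\sum_t|\tilde s^{t-1}+\tilde x^t-d^t-\tilde s^t| .$$

**Proof.** Let $P^t$ be the projection of $X^t$ onto $[0,b^t]$, and let $u^t=s^{t-1}+P^t-d^t$. As $d^t\in[0,b^t]$, the level $s^t$ is the projection of $u^t$ onto $[0,B]$. Put $r^t=u^t-s^t=P^t-x^t$. Both $s^t$ and $r^t$ are nondecreasing functions of $u^t$, so
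$$|s^t-\hat s^t|+|r^t-\hat r^t|=|u^t-\hat u^t|\le|s^{t-1}-\hat s^{t-1}|+|X^t-\hat X^t| .$$
Summing gives $\sum|r^t-\hat r^t|\le\sum|X^t-\hat X^t|$, and (a) follows. Similarly,
$$|s^t-\tilde s^t|+|r^t|=|u^t-\tilde s^t|\le|s^{t-1}-\tilde s^{t-1}|+|P^t-\tilde x^t|+|\tilde s^{t-1}+\tilde x^t-d^t-\tilde s^t| .$$
Summing and using $|X^t-P^t|+|P^t-\tilde x^t|=|X^t-\tilde x^t|$ gives (b). ■

We next exclude unusually large perturbations. Consider the following sums, where an average over an empty interval is 0.

- $Z_1^t$ is the sum over $i$ of the average of $\theta_i$ on $I_i^t$.
- $Z_2^t$ is the sum over $i$ of the average of $\theta_i$ between $V_i^t$ and $U_i^t$. Here we include $t=0$.
- $Z_3^t$ is the sum of $a_{iJ}G_{iJ}$ over all pairs with $J\cap I_i^t\neq\emptyset$. Here $a_{iJ}=1$ if $J$ is the probe of $i$ in some step of the epoch in which $i$ is active. Otherwise $a_{iJ}$ is the scale of $J$.

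Let $\mathcal G$ be the event that each of these sums satisfies $Z\le2EZ+2M$. On $\mathcal G$,
$$Z_1^t,Z_2^t\le4M,\qquad|\xi^t|\le\lambda Z_1^t\le\tfrac12,\qquad\sum_jq_j|\psi_j^t|\le\frac{1+Z_1^t}\lambda\le\frac{5M}\lambda.\tag{7}$$

Each $Z$ is a linear form in the Gamma variables with coefficients in $[0,1]$, so $Ee^{Z/2}\le e^{EZ}$. By (3), this bound at most doubles if the probability measure is reweighted with a density $G_A/q_A$. Under the original measure and under each reweighted one, the complement $\mathcal G^c$ thus has probability $O(T^{-7})$, and $Z_1^t$ has second moment $O(M^2)$. As $\|\psi^t\|_\infty\le\frac2\lambda\sum_A(1+G_A/q_A)$, the Cauchy–Schwarz inequality gives
$$E\big[(1+Z_1^t)(1+\|\psi^t\|_\infty);\,\mathcal G^c\big]=O(M^5T^{-7/2})=O(1/T).\tag{8}$$

Let $v^t=\max\{w^t,(1-\varepsilon)q\}$, taken coordinatewise. This vector is balanced, and
$$\|v^t-w^t\|_1\le\Delta^t:=\sum_jq_j\,\mathbf 1\Big[\eta\sum_{u<t}|\psi_j^u|>\varepsilon\Big].$$

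**Lemma 3** *We have $\sum_tE\Delta^t\le K$ and $E\big[\sum_t|x^t-X^t|;\,\mathcal G\big]\le2B+K$.*

**Proof.** By (1), the sum $\eta\sum_{u<t}|\psi_j^u|$ has mean at most $\varepsilon/2$. Its terms are independent, so Chebyshev's inequality and (1) give
$$E\Delta^t\le\frac{4\eta^2}{\varepsilon^2}\cdot\frac{8K\tau}{\lambda^2}=\frac K{2\tau}.$$

For the second claim, we apply Lemma 2(b) with $v^0=w^0=q$ and
$$\tilde x^t=\bar x^t+\langle v^t,y^t\rangle+\xi^t,\qquad\tilde s^t=\bar s^t+\sum_iv_i^t(s_i^t-\bar s^t)+z^t .$$
We can write $\tilde x^t=\bar x^t+\sum_i\alpha_i(x_i^t-\bar x^t)$, where $\alpha_i$ is $v_i^t-(1-\varepsilon)q_i$ plus $\lambda$ times the average of $\theta_i$ on $I_i^t$. These numbers are nonnegative, and on $\mathcal G$ their sum is at most $2\varepsilon+\lambda Z_1^t\le1$. So $\tilde x^t$ is a convex combination of the experts' purchases and lies in $[0,b^t]$. The same argument with $Z_2^t$ shows $\tilde s^t\in[0,B]$.

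Furthermore, $|X^t-\tilde x^t|\le\Delta^t$ and
$$|\tilde s^{t-1}+\tilde x^t-d^t-\tilde s^t|=\Big|\sum_i(v_i^t-v_i^{t-1})(s_i^{t-1}-\bar s^{t-1})\Big|\le B\|w^t-w^{t-1}\|_1 .$$
Finally, $\|w^{t+1}-w^t\|_1\le2\eta\sum_jq_j|\psi_j^t|$, so the expected total movement of the weights is at most $8\eta\tau/\lambda\le1$. ■

For each $t$, consider a *shadow run* of the epoch. It starts from the same state, but all $G_{iJ}$ with $J\cap I_i^t\ne\emptyset$ are replaced by 0. Let $w^{[t]}$ be its weight vector at the beginning of step $t$. This vector is independent of $(\xi^t,\psi^t)$.

**Lemma 4** *There are deterministic numbers $c_t$ with $\sum_tc_t=O(1)$ such that $\|w^t-w^{[t]}\|_1\le c_t$ on $\mathcal G$.*

**Proof.** Fix $t$, mark the shadow run by hats, and let $\omega=\max_{u\le t}\|w^u-\hat w^u\|_1$. A tile of scale $\rho$ has length $3\rho$ and is passed at most once by each counter. A variable enters at most one of the vectors $\psi^u$. Hence
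$$\sum_u|\xi^u-\hat\xi^u|\le6\lambda Z_3^t,\qquad\sum_u\sum_jq_j|\psi_j^u-\hat\psi_j^u|\le Z_3^t/\lambda .$$
We have $|h^u-\hat h^u|\le2|x^u-\hat x^u|+|X^u-\hat X^u|$. By Lemma 2(a),
$$\sum_{u<t}|h^u-\hat h^u|\le5\sum_{u<t}|X^u-\hat X^u|\le5(\tau\omega+6\lambda Z_3^t).$$
In both runs the weights are at most $2q$. Using (7), we get
$$\omega\le2\eta\sum_{u<t}\sum_jq_j\big|h^u\psi_j^u-\hat h^u\hat\psi_j^u\big|\le2\eta\Big(\frac{25M}\lambda(\tau\omega+6\lambda Z_3^t)+\frac{Z_3^t}\lambda\Big).$$
The coefficient of $\omega$ on the right is $50M\eta\tau/\lambda=50/128$. Thus $\omega=O(\eta Z_3^t/\lambda)$, and we can take $c_t=O(\eta(EZ_3^t+M)/\lambda)$.

It remains to show $\sum_tEZ_3^t=O(M\tau)$. Fix an expert $i$. At most $1/\rho+4$ tiles of a given sign and scale $\rho$ meet $I_i^t$. So the scales of all tiles meeting $I_i^t$ add up to at most $10K$.

Next, count the pairs $(J,t)$ in which $J$ is a probe of $i$ that meets $I_i^t$. One of the two intervals contains the left endpoint of the other. The left endpoint of $I_i^t$ lies in $M$ tiles. There are at most $\tau$ probes, and the left endpoint of each lies in at most two of the intervals $I_i^t$. So there are at most $(M+2)\tau$ pairs. Averaging over $i$ with weights $q_i$ completes the proof. ■

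We now combine the lemmas with the usual analysis of exponential weights.

**Theorem 5** *If all $f^t$ are convex, the regret of RT is at most*
$$\frac{\ln N}\eta+O\big((B+1)M^5\big)\cdot\Big\lceil\frac T\tau\Big\rceil .$$
*For $\tau=\min\{T,\lceil\sqrt{(B+1)T/\ln N}\,\rceil\}$, the regret is $O(\sqrt{(B+1)T\log N}\,\log^5T)$.*

**Proof.** Let $j$ be the best expert on the whole input. Consider one epoch, and let
$$D^t=f^t(x^t)-f^t(x_j^t)-h^t\big(\langle w^t,\psi^t\rangle-\psi_j^t\big).$$
We claim that $\sum_tED^t\le O((B+1)M^5)$.

The vector $v^{[t]}=\max\{w^{[t]},(1-\varepsilon)q\}$ is balanced and independent of $(\xi^t,\psi^t)$. Lemma 1 therefore gives $E\,\Gamma_j^t(v^{[t]})\le O(1/T)$. Both $|D^t|$ and $|\Gamma_j^t(v^{[t]})|$ are always $O((1+Z_1^t)(1+\|\psi^t\|_\infty))$. By (8), it suffices to bound their difference on $\mathcal G$.

On this event, (2), (7) and $\psi_j^t\ge-2/\lambda$ give
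$$\begin{aligned}D^t-\Gamma_j^t(w^t)&=f^t(x^t)-f^t(X^t)+\big(f^t(X^t)-h^t\big)\big(\langle w^t,\psi^t\rangle-\psi_j^t\big)\\&\le O(M/\lambda)\,|x^t-X^t| .\end{aligned}$$
By Lemma 3, these terms contribute $O(M^4(B+K))$ in total.

Also on $\mathcal G$, the value of $f^t$ in $\Gamma_j^t(v)$ is at most 4 whenever $0\le v\le2q$, and it is 1-Lipschitz in $v$ for the 1-norm. By Lemma 4, $\|w^t-v^{[t]}\|_1\le\Delta^t+c_t$. Hence
$$\Gamma_j^t(w^t)-\Gamma_j^t(v^{[t]})\le O(1+\|\psi^t\|_\infty)\,(\Delta^t+c_t).$$
The variable $\Delta^t$ is independent of $\psi^t$. By (1) and Lemmas 3 and 4, these terms contribute $O(K^2/\lambda)=O(M^5)$. This proves the claim.

Let $W=\|w^{\tau+1}\|_1$. Since $e^{-a}\le1-a+a^2$ for $a\ge-1$,
$$\ln W\le W-1\le-\eta\sum_th^t\langle w^t,\psi^t\rangle+2\eta^2\sum_{t,i}q_i(\psi_i^t)^2 .$$
Moreover, $\ln(q_j'/q_j)=-\eta\sum_th^t\psi_j^t-\ln W$. With (1), we obtain
$$E\sum_th^t\big(\langle w^t,\psi^t\rangle-\psi_j^t\big)\le\frac1\eta E\ln\frac{q_j'}{q_j}+O(M^3).$$
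We add the claim and sum over the epochs. The logarithms telescope to at most $\ln N$, which gives the first bound.

For the second bound we may assume $(B+1)\ln N\le T$, because the regret never exceeds $T$. It then follows from $1/\eta=O(M^4\tau)$. ■

## 3 Lower Bounds

We show that the buffer does impose a switching cost outside the setting of Theorem 5. In both proofs we subtract $1/2$ from the price of every unit and speak of *reduced costs*. All strategies cover the same demands, and our experts end with at most $1/4$ unit in stock. So the true regret is at least the reduced regret minus $1/8$. Unused steps at the end have demand and limit 0.

The first proof uses the following result [6, Theorem 2]. For $n\ge6$ there is a random sequence of $n$ loss vectors in $[0,1]^2$ on which every two-armed bandit algorithm has expected regret at least $n^{2/3}/(100\log_2n)$, if the first choice and each switch are charged one additional unit.

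**Theorem 6** *For every fixed $B\ge1/4$, every algorithm has regret $\Omega(T^{2/3}/\log T)$ on some input with two experts and cost functions that need not be convex.*

**Proof.** An initial step with demand 0, limit $1/4$ and unit price $1/2$ brings the experts to the levels 0 and $1/4$. It is followed by $n=\Theta(T)$ rounds of three phases.

1. There is one step with demand $3/4$ and limit 1. The expert at level $1/4$ buys $1/2$, and the other buys 1, so they exchange their levels. Let $\ell$ and $\ell'$ be their respective losses in this round of the bandit problem. The reduced cost is piecewise linear, with the values $0,\ -\frac18+\frac\ell{256},\ 0,\ -\frac18+\frac{\ell'}{256}$ at $x=0,\frac12,\frac34,1$.
2. There are $\lceil B\rceil$ steps with demand 0 and price 0, whose limits add up to $B-\frac14$. The experts buy everything.
3. There are $\lceil B\rceil$ steps with price 1 and $b^t=d^t$, whose demands add up to $B-\frac14$. The experts buy nothing.

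All marginal prices lie in $[0,1]$. Let $x_r$ be the algorithm's purchase in the first phase of round $r$. We say that it *plays* the expert buying $1/2$ if $x_r\le3/4$, and the other expert otherwise. The bill depends only on the loss of the played expert, so this defines a bandit algorithm.

Let $\pi_r$ be the distance from $x_r$ to the played expert's purchase. Let $\alpha_r$ be the amount declined in the second phase, and let $\beta_r$ be the amount bought in the third. Put $e_r=\pi_r+\alpha_r+\beta_r$. All reduced slopes have absolute value at least $1/8$. Hence the algorithm's reduced cost in round $r$ exceeds that of the played expert by at least $e_r/8$.

Let $m_r$ be the algorithm's level after the second phase minus $(B-\frac14)$. Let $m_0$ be its level after the initial step, and set $\alpha_0=\beta_0=e_0=0$. Then
$$-\alpha_r\le m_r\le\tfrac14,\qquad m_r=m_{r-1}+\beta_{r-1}+x_r-\tfrac34-\alpha_r .$$
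If the algorithm switches between rounds $r$ and $r+1$, the two played purchases are equal. Therefore
$$\tfrac12-\pi_r-\pi_{r+1}\le\big|x_r+x_{r+1}-\tfrac32\big|\le\tfrac14+\alpha_{r-1}+\alpha_r+2\alpha_{r+1}+\beta_{r-1}+\beta_r ,$$
which implies $e_{r-1}+e_r+e_{r+1}\ge1/8$. So there are at most $24\sum_re_r$ switches. The reduced regret is thus at least $1/256$ times the sum of the bandit regret and the number of switches. The cited result completes the proof. ■

Now suppose that there are two commodities, each with its own buffer. A purchase is a vector $x=(x_1,x_2)$. The bill is a single number $f^t(x)$, with $f^t(0)=0$ and marginal prices in $[0,1]$ in each coordinate.

We use the multi-scale random walk of [6]. Let $r^-$ arise from $r$ by deleting the lowest 1 in its binary representation. Set $W_0=0$, and let $W_r-W_{r^-}$, for $r=1,\dots,n$, be independent centered Gaussians with standard deviation $\sigma=1/(9\log_2n)$. By [6, Lemmas 1 and 2], $\max_r|W_r|\le1$ with probability at least $1-1/n$, and each integer lies in at most $\log_2n+1$ of the intervals $(r^-,r]$. The proof adapts their information argument to fractional decisions.

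**Theorem 7** *For two commodities with buffers of size $1/4$, every algorithm has regret $\Omega(T^{2/3}/\log T)$ on some input with two experts and convex cost functions.*

**Proof.** Each commodity has demand $3/4$ and limit 1 in every step of the construction. We measure levels in multiples of $1/4$. There are $n=\Theta(T)$ rounds of four steps. For $a\in[0,1]$, *path $a$* runs in each round through the levels
$$(a,0)\to(a,1)\to(0,a)\to(1,a)\to(a,0).$$
The experts follow paths 0 and 1, which they reach in an initial step with unit prices $1/2$.

Let $L^t$ be the segment formed by the purchases of all paths in step $t$. With distances taken in the 1-norm, the reduced cost is $\frac14(\operatorname{dist}(x,L^t)-\operatorname{dist}(0,L^t))$. In the second step of round $r$, we add
$$\tfrac1{16}\big(W_r(x_1+x_2)+\chi\kappa(x_2-x_1)\big),$$
where $\chi\in\{+1,-1\}$ is hidden and $\kappa\in(0,1]$ is chosen below. These costs are convex, and the marginal prices lie in $[0,1]$ if $\max_r|W_r|\le1$. On other inputs, we let the algorithm continue in any feasible way.

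Let $e_r$ be the sum of the distances from the algorithm's four purchases in round $r$ to the respective segments. Let $a_r$ and $a_r'$ be the parameters of closest points in the second and fourth step. In the second step, path $a$ has $x_1+x_2=5/4$ and $x_2-x_1=(2a-1)/4$. Let $a^*=(1-\chi)/2$. The reduced regret against path $a^*$ is then at least
$$Q=\frac18\sum_re_r+\frac\kappa{32}\sum_r|a_r-a^*| .$$
Suppose that the algorithm guarantees regret at most $R$, where $R\ge1$. Since always $Q=O(n)$, we have $E_\chi Q=O(R)$ for both values of $\chi$.

The capacities prevent $a_r$ from changing freely. In this paragraph, all statements hold up to errors $O(e_r+e_{r+1})$. The first step of a round raises the second level by 1, so it takes this level from 0 to 1. The third step does the same for the first level. At the end of round $r$, the second level is therefore $a_r-a_r'$, and it must be 0. Before the third step of round $r+1$, the first level is $a_r'-a_{r+1}$, and it must be 0 as well. Hence $|a_{r+1}-a_r|=O(e_r+e_{r+1})$.

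The only informative bill in round $r$ is the second one. It is equivalent to observing $O_r=W_r+\chi\kappa u_r$, where $u_r=(x_2-x_1)/(x_1+x_2)$ for the algorithm's purchase. Feasible purchases lie in $[\frac12,1]^2$, so $|u_r|\le1/3$ and $u_r=(2a_r-1)/5+O(e_r)$. With $u_0=O_0=0$, we get $\sum_r|u_r-u_{r-1}|=O(1+Q)$.

Given the algorithm's random bits and the past observations, $O_r$ is Gaussian with mean $O_{r^-}+\chi\kappa(u_r-u_{r^-})$ and variance $\sigma^2$. By the chain rule, the Kullback–Leibler divergence between the histories for $\chi=+1$ and $\chi=-1$ is
$$\frac{2\kappa^2}{\sigma^2}E_+\sum_r(u_r-u_{r^-})^2\le\frac{2\kappa^2}{\sigma^2}(\log_2n+1)\,E_+\sum_r|u_r-u_{r-1}|=O(\kappa^2R\log^3n).$$
Choose $\kappa=c/\sqrt{R\log^3n}$ for a small constant $c$. By Pinsker's inequality, the two histories have total variation distance at most $1/2$. Then $E_+a_r+E_-(1-a_r)\ge1/2$ for every $r$, so $E_+Q+E_-Q\ge\kappa n/64$. This gives $R=\Omega(\kappa n)$, that is, $R=\Omega(n^{2/3}/\log n)$. ■
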